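# Active-SIEVE: An Active Learning Algorithm that Doubles the Error Exponent for Learning Arbitrary Zero-Field Ising Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chow–Liu algorithm learns a tree on $p$ nodes from $n$ vector samples without knowing its parameters. Zhang, Tandon, and Tan showed that spending the same $np$ scalar samples actively multiplies its error exponent by at least 1.4, provided that all edges have the same correlation $\rho\ge0.8$ and all degrees are at most $p/82$. We determine the gain that can be guaranteed with no assumption on the couplings or the degrees. We design a polynomial-time algorithm, Active-SIEVE, whose exponent is at least $2-o(1)$ times that of Chow–Liu on *every* zero-field Ising tree. The $o(1)$ term depends only on $p$. A matching converse shows that no active algorithm can guarantee a factor above $2p/(p-2)$. When external fields are allowed, no algorithm can guarantee a factor above $p/(p-3)$. Thus a uniform benefit from active learning does not need homogeneity, but it is lost when spin-flip symmetry is dropped.

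## 1 Introduction

Tree-structured graphical models describe a joint distribution through $p-1$ pairwise interactions. Their structure is usually learned by the Chow–Liu (CL) algorithm [1], which computes a maximum weight spanning tree from empirical pairwise dependences. Its error probability decays exponentially in the number of samples, at a rate called the *error exponent* [2, 3].

An *active* learner may observe a subset of the nodes, chosen in view of the earlier data, and pays only for the nodes it observes [5, 6]. Zhang, Tandon, and Tan [4] discovered that this helps even when all edges are statistically identical. Their algorithm, Active-LATHE, estimates the common correlation $\rho$, finds the parts of the CL tree that disagree with it, and resamples them. Its guaranteed gain ranges from 1 to 1.4, depending on $\rho$. Its analysis needs homogeneity and a degree bound, and an impossibility result was left open.

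The CL algorithm needs neither assumption. We therefore ask whether a single active algorithm improves on it for all trees at once, and by what factor.

### 1.1 Main Contributions

Let $K(P)$ be the CL exponent of a model $P$, and let $K_{\mathcal A}(P)$ be the exponent of an active algorithm $\mathcal A$ with the same budget. Define the best uniform gain by
$$\gamma_p\triangleq\sup_{\mathcal A}\ \inf_{P}\ \frac{K_{\mathcal A}(P)}{K(P)},$$
where $P$ ranges over all zero-field Ising trees on $p$ nodes. Theorems 1 and 2 show that, for an absolute constant $C$,
$$2-Cp^{-1/19}\ \le\ \gamma_p\ \le\ \frac{2p}{p-2}.\tag{1}$$
The couplings are unknown, may have either sign, and may range over arbitrarily many scales. The tree may have any shape, including a star. Theorem 3 shows that with external fields the corresponding gain tends to 1.

### 1.2 Why does Active-SIEVE work?

Think of a large deviation as the work of an adversary who pays $D(Q\|P)$ per sample to produce the empirical distribution $Q$. We must defeat an adversary whose budget is slightly below $2K$, where $K=K(P)$.

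CL drops a true edge as soon as one competitor looks stronger, which costs the adversary only $K$. We drop a pair only when a third node appears to *separate* it. The chain rule for divergence shows that the adversary can protect only a bounded number of non-edges from this test, whatever the degrees. We can therefore rank the pairs and keep slightly more than $p-1$ of them, without knowing the scale of $K$. The few remaining doubts are cheap to resolve.

Faking a separator costs at least $2K$, with one exception. If two nodes $v$ and $c$ rarely disagree, the adversary can suppress their disagreements at a cost close to $K$. Each neighbor of $c$ might then be a neighbor of $v$. At a hub there are too many such neighbors to resample.

We answer this attack by sampling the nodes in small blocks, each together with $v$ and $c$, so that the adversary must pay separately in every block. The budget comes from stopping the full-vector sampling early. We stop early only after measuring a shortage of disagreements, and the cost of that shortage compensates for the samples we give up.

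### 1.3 Related Works

Tan, Anandkumar, Tong, and Willsky [2] expressed the CL exponent through crossover events. Tandon, Tan, and Zhu [3] evaluated it for homogeneous Ising trees and remarked that their analysis extends to unequal couplings. Bresler and Karzand [8] gave finite-sample bounds. Active algorithms for general graphs appear in [5, 6]. Scarlett and Cevher [7] proved minimax lower bounds and asked about the role of active learning when edge parameters differ.

The closest work is [4], from which we take the idea of a global phase followed by local refinement. The question of uniform improvement has also been studied for best-arm identification. Uniform sampling cannot be dominated for two Bernoulli arms [10]. It can be for three or more Gaussian arms, and the bounds of Imbens, Qin, and Wager [9] yield a gain approaching 2 for many arms. The arms there are independent, so joint observations and hubs do not arise.

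Separation tests are standard in structure learning [11, 12], and keeping a short list to improve an exponent is classical in coding [13]. Our converses use the change of measure of sequential design [14] and the percolation representation of Ising trees [15].

### 1.4 Paper Outline

Section 2 sets up the problem. Section 3 gives the algorithms and the theorems. Section 4 reduces Theorem 1 to four lemmas, and Section 5 concludes. All remaining proofs are in Section 6.

## 2 Preliminaries and problem statement

Logarithms are natural. We write $D(\cdot\|\cdot)$ for the KL divergence, including the binary one. A *pair* is a two-element subset of $[p]$. For a pair $g$, $\mathrm{Path}(g)$ is the set of edges joining its two nodes in the true tree.

### 2.1 System Model

Let $p\ge4$. The class $\mathcal I_p$ consists of the distributions
$$P(x)\propto\exp\Big(\sum_{\{u,v\}\in T}\lambda_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^p,$$
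where $T$ is any tree on $[p]$ and the $\lambda_{uv}$ are any nonzero reals.

For a pair $g=\{u,v\}$, put $X_g=X_uX_v$, $\rho_g=|\mathbb E_PX_g|$ and $\theta_g=(1-\rho_g)/2$. The edge variables $(X_e)_{e\in T}$ are independent, and $X_g=\prod_{e\in\mathrm{Path}(g)}X_e$. Let $h(\theta)=1-2\sqrt{\theta(1-\theta)}$, so that $h(\theta_e)=1-1/\cosh\lambda_e$ for an edge $e$.

For any distribution $Q$, put $r_g=\mathbb E_QX_g$ and $q_g=q_g(Q)=(1-|r_g|)/2$. Thus $q_g$ is the $Q$-probability of the rarer value of $X_g$.

### 2.2 Problem Statement

At step $i$, an active algorithm $\mathcal A$ chooses a nonempty set $S_i\subseteq[p]$, using the past and private randomness. It then observes the coordinates in $S_i$ of a fresh sample from $P$. This is a *vector sample* if $S_i=[p]$ and a *sub-vector sample* otherwise. Every run must satisfy $\sum_i|S_i|\le np$. The algorithm outputs a tree $\hat T$, and its exponent is
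$$K_{\mathcal A}(P)\triangleq\liminf_{n\to\infty}-\frac1n\log\Pr(\hat T\ne T).$$

## 3 Structure Learning Algorithms and Main Result

### 3.1 Passive Structure Learning Algorithm

For zero-field models, CL takes $n$ vector samples and returns a spanning tree minimizing the sum of the empirical values $q_e$. The following is the heterogeneous form of the formula in [3].

**Proposition 1.** *The CL exponent of $P\in\mathcal I_p$ is*
$$K(P)=\min_{(e,f)}\ -\log\big(1-\theta_e\,h(\theta_f)\big),\tag{2}$$
*where $(e,f)$ ranges over ordered pairs of distinct adjacent edges. No estimator based on $n$ vector samples has uniform gain above 1.*

### 3.2 Active Structure Learning Algorithm

Active-SIEVE (Separator-based Identification of Edges with VErification) has one accuracy parameter $\eta\le0.1$, with $1/\eta$ an integer. Assume for now that $\eta n$ is an integer. Set
$$m=24/\eta^2,\qquad \beta(x)=\min\{0.28,\ (0.43-x)_+\}.$$
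For distinct nodes $u,v,c$, define the separation statistic
$$\sigma_Q(u,v\mid c)=\frac{(r_{uv}-r_{uc}r_{vc})^2}{\min\{q_{uc},q_{vc}\}},\qquad 0/0\triangleq0.$$
Ties in all rankings are broken by a fixed order.

#### 3.2.1 Global learning phase

For $s=\eta,2\eta,\dots,1$, do the following.

1. Draw $\eta n$ more vector samples. Let $Q_s$ be the empirical distribution of all $sn$ vector samples.
2. Let the *watch list* $\mathcal W_s$ consist of the $m^2$ pairs with the smallest $q_g(Q_s)$.
3. *Audit* the watch list by drawing $16n/\eta^2$ fresh samples of its nodes. Let $\tilde\theta_g$ be the value of $q_g$ in these samples.
4. Stop if
$$s\Big(1+\max_{g\in\mathcal W_s}\beta\big(q_g(Q_s)/\tilde\theta_g\big)\Big)\ge1,\tag{3}$$
where a term with $\tilde\theta_g=0$ counts as zero.

From now on $s$ denotes the stopping value, so $0.78<s\le1$. Put
$$Q=Q_s,\qquad \mathcal W=\mathcal W_s\cup\mathcal W_{s-\eta},\qquad b=1-s+\eta.$$
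Let $A$ be the set of nodes covered by $\mathcal W$. Then $|A|\le4m^2$.

#### 3.2.2 Block phase

Fix in advance a partition of $[p]$ into blocks of size between $4m^2/\eta$ and $8m^2/\eta$.

1. For each block $B$, draw $bn$ fresh samples of $A\cup B$, with empirical distribution $Q^B$.
2. For each $g\in\mathcal W$, *discard* the $m/\eta$ blocks with the smallest $q_g(Q^B)$.
3. Also discard the $m/\eta$ blocks with the smallest $\min_{g\subseteq A\cup B}q_g(Q^B)$.

Each of these rankings is over all blocks. Blocks that are never discarded are *retained*.

#### 3.2.3 Local refinement phase

A pair contained in $A$ has score $\infty$. Any other pair has score $\min_c\mathrm{sc}(u,v\mid c)$, defined as follows.

- If neither $\{u,c\}$ nor $\{v,c\}$ is in $\mathcal W$, then $\mathrm{sc}(u,v\mid c)=\sigma_Q(u,v\mid c)$.
- Otherwise exactly one of $u,v,c$ lies outside $A$. Let $B$ be its block. Then $\mathrm{sc}(u,v\mid c)=\max\{\sigma_Q(u,v\mid c),\sigma_{Q^B}(u,v\mid c)\}$ if $B$ is retained, and $\mathrm{sc}(u,v\mid c)=\infty$ if not.

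The algorithm finishes in four steps.

1. Let $H$ be the graph formed by the $p-1+3m^8$ pairs of highest score.
2. Take a copy of $H$ and delete leaves repeatedly. Split what remains into *chains*, that is, maximal paths (possibly closed) whose inner nodes have degree two.
3. In each chain, *flag* the $3m$ edges with the largest $q_e(Q)$, or all edges if there are fewer. Draw $2n$ fresh samples of the set of endpoints of flagged edges.
4. Among the spanning trees of $H$ containing all unflagged edges, return one that minimizes the sum of the new values $q_e$ over its flagged edges.

If $H$ is disconnected, or if no such spanning tree exists, the algorithm stops and returns an arbitrary tree.

A connected $H$ has at most $9m^8$ chains. Indeed, suppressing the nodes of degree two leaves a multigraph of minimum degree at least three and cycle rank $3m^8$. The number of scalar samples is therefore at most
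$$np\big(s+(1+\eta)b\big)+32m^2n/\eta^3+108m^9n\ \le\ (1+3\eta)np\tag{4}$$
whenever $p\ge110m^9/\eta$. To meet the budget $np$, we run the procedure with the largest multiple of $1/\eta$ not exceeding $n/(1+3\eta)$ in place of $n$. It takes $O(1/\eta)$ rounds and $O(np^2+p^3)$ arithmetic operations.

### 3.3 The Main Result

**Theorem 1 (Doubling).** *There is an absolute constant $C$ such that, for every $\epsilon\in(0,1)$ and $p\ge C\epsilon^{-19}$, Active-SIEVE with a suitable $\eta=\Theta(\epsilon)$ satisfies*
$$K_{\mathcal A}(P)\ge(2-\epsilon)K(P)\qquad\text{for all }P\in\mathcal I_p.$$

**Theorem 2 (Converse).** *For every active algorithm and every $\rho=\tanh\lambda\in(0,1)$, some homogeneous tree $P$ with correlation $\rho$ satisfies*
$$K_{\mathcal A}(P)\le\frac{p}{p-2}\cdot\frac{1+\rho}{1-\rho}\,\log\cosh\lambda.$$
*Consequently $\gamma_p\le 2p/(p-2)$.*

Together these theorems give (1). Theorem 2 is an impossibility bound of the kind requested in [4]. It is tight as $\rho\to0$ and $p\to\infty$, and it applies even to algorithms that know $\rho$.

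**Theorem 3 (External fields).** *Let $K_{\rm CL}$ be the exponent of the CL algorithm with empirical mutual information weights. Every active algorithm satisfies*
$$\inf_P\frac{K_{\mathcal A}(P)}{K_{\rm CL}(P)}\le\frac p{p-3},$$
*where $P$ ranges over Ising trees on $p$ nodes with arbitrary finite external fields.*

The next result shows that something like the block phase is necessary.

**Proposition 2.** *Suppose that $\mathcal A$ never spends more than $\omega np$ scalar samples on sub-vector samples. For every $\rho=\tanh\lambda=1-2\theta\in(0,1)$, some homogeneous tree $P$ with correlation $\rho$ satisfies*
$$K_{\mathcal A}(P)\le\frac p{p-3}\Big(\log\frac1{1-\theta}+2\omega\lambda\rho\theta\Big).$$

Since $K(P)\sim\theta$ as $\theta\to0$, algorithms with $\omega\to0$ as $p\to\infty$ have uniform gain at most $1+o(1)$.

## 4 Proof Overview

### 4.1 Preliminaries

Fix $P$ and let $K$ be the right side of (2). Changing the sign of a node affects neither the algorithm nor $K$, so we assume that all $\lambda_e>0$. Put $\delta=\eta^2K/8$, so that $m\delta=3K$. Call a distribution $Q'$ *quiet* if $D(Q'\|P)\le\delta$.

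We write $y\gtrsim z$ if $y\ge z-C'\eta K$ for an absolute constant $C'$. Only finitely many such constants occur. Let $C_0$ be larger than all of them, and take $\eta<1/C_0$. None of the constants $C'$ depends on $C_0$.

Regard each sub-vector sample as part of an unobserved vector sample. Generate in advance independent streams of vector samples for the global phase, each audit, each block, and the final step. All empirical distributions then live on $\{\pm1\}^p$. Let $\mathcal E$ be the event that the following hold.

- **(E1)** For every grid value $s$, with $b=1-s+\eta$ and $Q^B$ formed from the first $bn$ samples of the stream of $B$,
$$sD(Q_s\|P)+b\sum_BD(Q^B\|P)\le(2-C_0\eta)K.$$
- **(E2)** The empirical distribution of every audit is quiet.
- **(E3)** The empirical distribution of the final $2n$ samples has divergence less than $K$ from $P$.

A type $Q'$ of $N$ samples has probability at most $e^{-ND(Q'\|P)}$, and for fixed $p$ the number of types is polynomial in $N$ [16]. Hence
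$$\Pr(\mathcal E^c)\le\mathrm{poly}(n)\,e^{-n(2-C_0\eta)K}.\tag{5}$$

### 4.2 Proof of Theorem 1

The following four lemmas are deterministic statements that hold on $\mathcal E$. Let $g^*$ attain the maximum in (3) at the stopping value. Put $x^*=q_{g^*}(Q)/\theta_{g^*}$ and $\beta^*=\beta(x^*)$.

**Lemma 1 (Stopping rule and retained blocks).**

(a) $s(1+\beta^*)\ge1-\eta$.

(b) *If $g\in\mathcal W_{s-\eta}$, then $b\ge s\beta(q_g(Q)/\theta_g)-4\eta$. Otherwise $q_g(Q)\ge(1-3\eta)K$.*

(c) *If $\beta^*>0$, then $\theta_{g^*}<10K$ and $\mathrm{Path}(g^*)$ has fewer than 100 edges.*

(d) *Fewer than $m/\eta$ blocks fail to be quiet. A retained block satisfies $q_g(Q^B)\ge(1-\eta)K$ for all pairs $g\subseteq A\cup B$, and $q_g(Q^B)\ge(1-\eta)\theta_g$ for all $g\in\mathcal W$.*

**Lemma 2.** *At most $3m^8$ non-edges of $T$ have score above $\eta^2K$.*

**Lemma 3.** *Every edge of $T$ has score above $\eta^2K$.*

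Lemmas 2 and 3 imply that $T\subseteq H$.

**Lemma 4.** *Every edge of $H\setminus T$ is flagged.*

Thus $T$ contains all unflagged edges. By (E3) and Lemma 6 below, the final samples give $q_g>q_f$ for every non-edge $g$ and every $f\in\mathrm{Path}(g)$. Contract the unflagged edges. The cycle property of minimum spanning trees then shows that the algorithm returns $T$.

By (4) and (5), the exponent is at least $(2-C_0\eta)K/(1+3\eta)$. Taking $\eta$ to be a small constant multiple of $\epsilon$ proves the theorem, since $110m^9/\eta=O(\eta^{-19})$. ∎

## 5 Concluding Remarks and Future Work

For large zero-field Ising trees, the best uniform gain of active sampling over Chow–Liu is exactly 2. As the target error probability tends to zero, half the observations therefore suffice, without knowledge of the couplings or degrees. With external fields, the best uniform gain is 1.

The limit $n\to\infty$ is taken first, and our lower bound on $p$ is very large. For moderate $p$, Theorem 1 does not supersede the explicit guarantees of [4], and we make no empirical claims. The true order of $2-\gamma_p$ remains open, as does the best uniform gain when $n$ is of order $K^{-1}\log p$.

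## 6 Appendices

### 6.1 Additional Definitions and Results

Let $\phi(x)=1-x+x\log x$ on $[0,1]$ and $\phi(x)=0$ for $x\ge1$. Put $\psi(q,t)=t\phi(q/t)$. This function is nonincreasing in $q$, is nondecreasing and convex in $t$, and satisfies $\psi(q,t)\le D(q\|t)$. Also
$$\phi(x)\ge\tfrac12(1-x)_+^2,\qquad\phi(x)+zx\ge1-e^{-z}\quad(x,z\ge0).\tag{6}$$
Taking $z=2$ gives $\phi\ge2\beta$.

In this subsection $Q$ is an arbitrary distribution. If $U$ and $Y$ are independent under $P$, write $\Delta(U\mid Y)=\mathbb E_QD(Q_{U|Y}\|P_U)$ and $\Delta(U)=D(Q_U\|P_U)$. Conditioning on more variables cannot decrease $\Delta$. If $U_1,U_2,\dots$ are independent under $P$, the chain rule gives
$$D(Q\|P)\ge\sum_i\Delta(U_i\mid U_1,\dots,U_{i-1}).$$
We also use the variational inequality
$$\Delta(U\mid Y)\ge\mathbb E_Q\varphi(U,Y)-\mathbb E_Q\log\mathbb E_P\big[e^{\varphi(U,Y)}\mid Y\big].\tag{7}$$

Suppose that $U$ is a sign with $P(U=-1)=\theta\le1/2$, and that $X_gU$ is a function of $Y$. Under $Q_Y\otimes P_U$, each value of $X_g$ has probability at least $\theta$. Data processing and Pinsker's inequality give
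$$\Delta(U\mid Y)\ge\max\big\{\psi(q_g,\theta),\ 2(\theta-q_g)_+^2\big\}.\tag{8}$$

For an edge $f$, define $t_f$ by $t_f\,h(\theta_f)=1-e^{-K}$.

**Lemma 5.** *If $e$ and $f$ are adjacent edges, then*
$$K\le t_f\le\min\{\theta_e,\theta_f\},\qquad K\le0.044,\qquad K\le t_f\log\cosh\lambda_f\le\rho_f^2/4.$$

*Proof.* By (2), $t_f\le\theta_e$. If $\theta_e>\theta_f$, then $1-e^{-K}\le\theta_fh(\theta_e)\le\theta_fh(\theta_f)$. So $t_f\le\theta_f$ in all cases. Since $h(\theta)\le1-2\theta$, we get $1-e^{-K}\le t_f(1-2t_f)\le1-e^{-t_f}$, whence $K\le t_f$.

The maximum of $\theta h(\theta)$ on $[0,1/2]$ is $(3-2\sqrt2)/4<0.0429$, which gives $K\le0.044$. Convexity gives $K\le-t_f\log(1-h(\theta_f))=t_f\log\cosh\lambda_f$. Finally, use $t_f\le(1-\rho_f)/2$ and $\log\cosh\lambda_f\le\rho_f^2/(2(1-\rho_f^2))$. ∎

In particular, $\theta_g\ge K$ for every pair $g$. Since $D(y\|z)\ge(y-z)^2/(2\max\{y,z\})$, it follows that
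$$\Delta(X_g)\le\delta\quad\Longrightarrow\quad(1-\eta)\theta_g\le q_g\le(1+\eta)\theta_g.\tag{9}$$

**Lemma 6 (Crossovers).**

(a) *If $g$ is a non-edge, $f\in\mathrm{Path}(g)$ and $q_g\le q_f$, then $D(Q\|P)\ge K$.*

(b) *Let $X_g=UZ$, where the sign $Z$ is a function of $Y$, and $U$ is independent of $Y$ under $P$ with $P(U=-1)=\theta\le1/2$. If $|\mathbb E_QZ|\le|r_g|$, then $\Delta(U\mid Y)\ge\theta h(q_g)$.*

*Proof.* (a) For one choice of $U=\pm X_gX_f$ we have $\mathbb E_QX_f(U-1)\ge0$. Under $P$, this $U$ is independent of $X_f$. Moreover $P(U=-1)\ge t_f$, because the path contains an edge adjacent to $f$. Hence
$$\mathbb E_P\,e^{\lambda_fX_f(U-1)/2}=1-P(U=-1)h(\theta_f)\le e^{-K}.$$
Apply (7) without conditioning.

(b) Replacing $Z$ by $-Z$ if necessary, assume that $r=\mathbb E_QUZ\ge0$. Apply (7) with $\varphi=\gamma Z(U-1)/2$, where $\gamma\ge0$. This gives
$$\Delta(U\mid Y)\ge\tfrac\gamma2(r-\mathbb E_QZ)-\mathbb E_Q\log(1-\theta+\theta e^{-\gamma Z}).$$
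The right side is affine in $\mathbb E_QZ$. It is nonincreasing because $1-\theta+\theta e^\gamma\le e^\gamma(1-\theta+\theta e^{-\gamma})$. We may therefore evaluate it at $\mathbb E_QZ=r$. By Jensen's inequality it is then at least $-\log(1-\theta+\theta(\cosh\gamma-r\sinh\gamma))$. Finally, $\inf_{\gamma\ge0}(\cosh\gamma-r\sinh\gamma)=1-h(q_g)$. ∎

For an ordered pair $(u,v)$, let $c(u,v)$ be the neighbor of $v$ on the path to $u$. With $c=c(u,v)$, call $(u,v)$ *loud* if $\Delta(X_cX_v\mid X_uX_c)>\delta$. A quiet distribution has no loud pair.

**Lemma 7 (Few anomalies).** *If $(u,v)$ is not loud, then $q_{uv}\ge(1-\eta)K$. If in addition $\{u,v\}\notin T$, then $\sigma_Q(u,v\mid c(u,v))\le\eta^2K$.*

*If $D(Q\|P)\le3K$, then each node is the first entry of fewer than $m$ loud pairs, and fewer than $m^2$ pairs are loud in both orders.*

*Proof.* The first claim follows from (6) and (8).

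For the second, consider two signs $U,Z$. Let $q$ be the smallest of their four marginal probabilities under $Q$, say $q=Q(Z=z)$. Then $|\mathrm{Cov}_Q(U,Z)|=2q\,|\mathbb E_Q[U\mid Z=z]-\mathbb E_QU|$. Pinsker's inequality gives $I_Q(U;Z)\ge\mathrm{Cov}_Q(U,Z)^2/(8q)$. Hence $\sigma_Q(u,v\mid c)\le8I_Q(X_{vc};X_{uc})\le8\delta$.

For the counting, root $T$ anywhere and order the nodes so that parents precede children. Let $\delta_v$ be the conditional divergence of the variable of the parent edge of $v$, given the earlier edge variables. Since $\sum_v\delta_v\le m\delta$, fewer than $m$ nodes have $\delta_v>\delta$. If $u$ precedes $v$, then $c(u,v)$ is the parent of $v$, so loudness of $(u,v)$ implies $\delta_v>\delta$.

Rooting at $u$ proves the bound for first entries. For any fixed root, a pair that is loud in both orders has fewer than $m$ choices for its later node. It then has fewer than $m$ choices for its other node. ∎

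In the next two lemmas, fix an edge $f=\{u,v\}$ and put
$$t=t_f,\qquad\lambda=\min\{\lambda_f,3\},\qquad\Lambda=2\lambda\tanh\lambda,\qquad G(q)=\Lambda q(1-q).$$

**Lemma 8 (Cost of a false separator).** *Let $c\neq v$ lie on the same side of $f$ as $v$, and suppose that $\sigma_Q(u,v\mid c)\le\eta^2K$. Then*
$$\Delta(X_f\mid X_{vc})\ge(1-\eta)G(q_{vc})-\eta K.$$

*Proof.* Write $r=r_{vc}$ and $q=q_{vc}$, and apply (7) with $\varphi=-\lambda X_f(1-rX_{vc})$. For $y\ge0$ we have $\mathbb E_Pe^{-yX_f}\le\cosh(\lambda-y)/\cosh\lambda$, since $\lambda\le\lambda_f$. Thus
$$\Delta(X_f\mid X_{vc})\ge\log\frac{\cosh\lambda}{\cosh(\lambda r)}-\lambda\,|r_{uv}-r_{uc}r_{vc}|.$$
By concavity of $y\mapsto\log\cosh\sqrt y$, the first term is at least $\frac12\lambda\tanh\lambda\,(1-r^2)=G(q)$. The subtracted term is at most
$$\eta\lambda\sqrt{Kq}\le\eta\Big(q\lambda\tanh\lambda+\frac{\lambda K}{4\tanh\lambda}\Big)\le\eta G(q)+\eta K.\qquad∎$$

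**Lemma 9 (Three inequalities).** *Let $K\le q\le1/2$ and $0\le x\le1$.*

(a) *$\psi(q,t)+G(q)\ge2K$. If $t\le1/3$, the bound improves to $2.1K$.*

(b) *If $t\le1/3$, then $\psi(q,\,t+K-2tK)+G(q)\ge2.56K$.*

(c) *$2K\le G(t)\le7K$, and $\ t\phi(x)+G(xt)-2K+\beta(x)\big(G(t)-2K\big)\ge0$.*

If we only know that $q\ge(1-3\eta)K$, then (a) and (b) hold with an extra factor $1-3\eta$ on the right. This is because $\psi$ is nonincreasing in $q$ and $G$ is concave with $G(0)=0$.

*Proof.* Write $\rho=\rho_f$, $h=h(\theta_f)$, $\kappa=K/t\le1$ and $a=\Lambda(1-\theta_f)$. Then $G(xt)\ge axt$.

*Step 1: (a) and the lower bounds in (c) for $\rho\le1/3$.* Here $a\ge\rho^2(1+\rho)$ and $2\kappa\le\rho^2/(1-\rho^2)$. Since $(1+\rho)(1-2\rho^2)\ge1$, we get
$$\phi(x)+ax\ge1-e^{-a}\ge\frac a{1+a}\ge2\kappa.$$
Thus $t\phi(x)+G(xt)\ge2K$ for all $x\in[0,1]$. As $G$ increases on $[0,1/2]$, this gives the bound $2K$ in (a) and the lower bounds in (c). In the remaining case $\rho>1/3$ we have $t\le1/3$.

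*Step 2: bounds on $\Lambda t$.* Suppose first that $\lambda_f\le3$. Put $w=\tanh(\lambda/2)$ and $\nu=\operatorname{artanh}(w)/w\ge1+w^2/3$. Then
$$h=\frac{2w^2}{1+w^2},\qquad\Lambda=4h\nu,\qquad h\le\kappa\le\frac h{\sqrt{1-th}}.\tag{10}$$
Since $\nu<1.66$, we get $G(t)\le\Lambda t\le7K$. If $t\le1/3$, then $1-th\ge(1+2w^2/3)^{-1}\ge\nu^{-2}$, so $\Lambda t\ge4K$. If $\lambda_f>3$, both conclusions follow from $5.97<\Lambda<6$ and $0.9<\kappa\le1$.

*Step 3: (a) and (b) for $t\le1/3$.* If $q\ge t$, then $G(q)\ge G(t)\ge8K/3$. Otherwise put $x=q/t$ and $k=t/K\ge1/x$. By Step 2 and convexity of $\psi$ in its second argument, the left sides of (a) and (b) are at least $K\Phi_0$ and $K\Phi_1$, where
$$\Phi_j=k\phi(x)+4x(1-xt)+j(1-2t)(1-x).$$
This is nonincreasing in $t$, and $t\le\min\{2k/45,1/3\}$ by Lemma 5. After substituting this bound, the expression is affine in $k$ for $k\le7.5$ and nondecreasing afterwards. It therefore suffices to check two points.

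- At $k=1/x$ and $t=2/(45x)$, use $\phi(x)\ge0.632-x$ and the AM–GM inequality:
$$\Phi_0\ge\frac{0.632}x+3.822x-1>2.1,\qquad\Phi_1\ge\frac{0.543}x+2.822x+0.088>2.56.$$
- At $k=7.5$ and $t=1/3$, put $y=1-x$ and use $\phi(x)\ge y^2/2$:
$$\Phi_j\ge\frac83-\frac{4-j}3\,y+\frac{29}{12}\,y^2.$$
The minimum exceeds 2.48 for $j=0$ and 2.56 for $j=1$.

*Step 4: (c) for $\rho>1/3$.* Put $\mu=a/\kappa$, which exceeds 2 by Step 2. We need
$$\phi(x)+ax-2\kappa+\beta(x)(a-2\kappa)\ge0.$$
It suffices to prove this with $\beta(x)$ replaced by $0.43-x$ and by $0.28$. By (6), these two statements follow respectively from
$$F_1\triangleq\frac{1-e^{-2\kappa}}\kappa+0.43\mu\ge2.86,\qquad F_2\triangleq\frac{1-e^{-\mu\kappa}}\kappa+0.28\mu\ge2.56.$$
Both functions decrease in $\kappa$ and increase in $\mu$.

For $\lambda_f\le3$, (10) and $th<0.0429$ give $\kappa\le1.023h$ and $\mu\ge2(1+\rho)\nu/1.023$. Both bounds increase with $\lambda_f$. For $\lambda_f>3$ we have $\mu\ge a>5.9$. Since $\lambda_f>0.34$, evaluating these bounds at the endpoints of the following intervals completes the proof.

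| $\lambda_f$ | $\mu\ge$ | $\kappa\le$ | $F_1>$ | $F_2>$ |
|---|---|---|---|---|
| $[0.34,0.5]$ | 2.60 | 0.12 | 2.89 | 2.96 |
| $[0.5,0.7]$ | 2.90 | 0.21 | 2.87 | 2.98 |
| $[0.7,0.9]$ | 3.25 | 0.31 | 2.88 | 2.95 |
| $[0.9,1.1]$ | 3.55 | 0.41 | 2.89 | 2.86 |
| $[1.1,1.4]$ | 3.85 | 0.55 | 2.868 | 2.67 |
| $[1.4,1.7]$ | 4.25 | 0.67 | 2.92 | 2.59 |
| $[1.7,2]$ | 4.65 | 0.76 | 3.02 | 2.57 |
| $[2,2.45]$ | 5.04 | 0.85 | 3.12 | 2.57 |
| $[2.45,\infty)$ | 5.65 | 1 | 3.29 | 2.57 |

∎

### 6.2 Proofs of results in Section 4

We work on $\mathcal E$, with $Q=Q_s$. Abbreviate $D_0=D(Q\|P)$ and $D_B=D(Q^B\|P)$. Since $s-\eta>2/3$, (E1) shows that both $Q_s$ and $Q_{s-\eta}$ have divergence at most $3K$. Lemma 7 therefore applies to both.

#### 6.2.1 Proof of Lemma 1

Multiplying the argument of $\beta$ by a factor in $[1-y,1+y]$, with $y\le1/2$, changes $\beta$ by at most $y$. By (E2) and (9), every audit has $\tilde\theta_g/\theta_g\in[1-\eta,1+\eta]$. Hence (3) gives (a).

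By (a), (E1) and the choice of $C_0$, each of the following is impossible:
$$D_0\gtrsim2K(1+\beta^*),\qquad\qquad sD_0+bD_B\gtrsim2K.\tag{11}$$

(b) The counts of both values of $X_g$ can only grow as samples are added. So $q_g(Q_s)\ge(1-2\eta)q_g(Q_{s-\eta})$. If $g\notin\mathcal W_{s-\eta}$, Lemma 7 gives $q_g(Q_{s-\eta})\ge(1-\eta)K$, which proves the second claim.

If $g\in\mathcal W_{s-\eta}$, the failure of (3) at $s-\eta$ gives $(s-\eta)\,\beta(q_g(Q_{s-\eta})/\tilde\theta_g)<b$. Replacing $\tilde\theta_g$ by $\theta_g$, $Q_{s-\eta}$ by $Q_s$, and the prefactor $s-\eta$ by $s$ increases the left side by at most $4\eta$.

(c) Let $\beta^*>0$, so that $x^*<0.43$. On $[0,0.43]$, the function $10\phi(x)+2x$ decreases and exceeds 2.9. If $\theta_{g^*}\ge10K$, then (8) gives $D_0\ge10K\phi(x^*)\ge2K(1+\beta^*)$, contradicting (11). A path with at least 100 edges would have
$$\theta_{g^*}\ge\tfrac12(1-e^{-200K})\ge\frac{100K}{1+200K}>10K.$$

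(d) Since $b\ge\eta$, (E1) allows at most $2K/(\eta\delta)<m/\eta$ blocks that are not quiet. Each ranking therefore discards at least one quiet block, and (9) applies to that block. A retained block has a value at least as large. ∎

We also record a consequence of (8), $\theta_{g^*}\ge K$ and $\phi\ge2\beta$:
$$\Delta(X_{g^*})\ge\theta_{g^*}\phi(x^*)\ge2K\beta^*.\tag{12}$$

#### 6.2.2 Proof of Lemma 2

Let $\{u,v\}$ be a non-edge with score above $\eta^2K$. There are at most $8m^4$ pairs inside $A$. If both nodes lie outside $A$, the pair is loud in both orders under $Q$, which allows fewer than $m^2$ pairs.

Now let $u\in A$ and $v\notin A$, and consider the separator $c(u,v)$. By Lemma 7, either $(u,v)$ is loud under $Q$, or the block of $v$ is discarded or not quiet. The first possibility covers at most $4m^3$ pairs. The second covers at most
$$4m^2\cdot(2m^2+2)\frac m\eta\cdot\frac{8m^2}\eta=\frac83(m^8+m^6)$$
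pairs. As $m\ge2400$, the total is less than $3m^8$. ∎

#### 6.2.3 Proof of Lemma 3

Suppose that $f=\{u,v\}\in T$ has $\mathrm{sc}(u,v\mid c)\le\eta^2K$. Then $f\not\subseteq A$, so $f\notin\mathcal W$. By symmetry, assume that $c$ lies on the side of $v$. Put $z=\{v,c\}$ and $q=q_z(Q)$, and let $e$ be the edge of $\mathrm{Path}(z)$ at $v$. Then $\theta_z\ge\theta_e\ge t$.

For any $Q'$ with $\sigma_{Q'}(u,v\mid c)\le\eta^2K$, the chain rule, (8) and Lemma 8 give
$$D(Q'\|P)\ge\psi\big(q_z(Q'),\theta_z\big)+(1-\eta)G\big(q_z(Q')\big)-\eta K.\tag{13}$$
This bound already holds for the divergence of the pair $(X_z,X_f)$. In each case below we obtain one of the inequalities excluded in (11).

**Case 1: $z\in\mathcal W$ or $\{u,c\}\in\mathcal W$.** Then (13) applies to $Q$ and to $Q^B$ for a retained block $B$.

If $z\notin\mathcal W_{s-\eta}$, Lemma 1(b,d) and Lemma 9(a) give $D_0\gtrsim2K$ and $D_B\gtrsim2K$. Since $s+b\ge1$, this contradicts (11).

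If $z\in\mathcal W_{s-\eta}$, put $x=\min\{1,q/\theta_z\}$. Then $q\ge xt$, so $D_0\gtrsim t\phi(x)+G(xt)$. Lemma 1(d) gives $q_z(Q^B)\ge(1-\eta)t$, so $D_B\gtrsim G(t)$. Therefore
$$sD_0+bD_B-2K\gtrsim s\big(t\phi(x)+G(xt)-2K\big)+b\big(G(t)-2K\big)\gtrsim0.$$
The last step uses $b\ge s\beta(x)-4\eta$ and Lemma 9(c). This again contradicts (11).

**Case 2: none of $f$, $z$, $\{u,c\}$ is in $\mathcal W$.** Then $q\ge(1-3\eta)K$, so $D_0\gtrsim2K$. This contradicts (11) if $\beta^*=0$, so assume that $\beta^*>0$.

*Case 2a: $\mathrm{Path}(g^*)$ contains neither $e$ nor $f$.* Apply the chain rule first to all the other edge variables, then to $X_e$, and then to $X_f$. By (12), (8) and Lemma 8,
$$D_0\ge2K\beta^*+\psi(q,\theta_e)+(1-\eta)G(q)-\eta K\gtrsim2K(1+\beta^*).$$

In the two remaining cases, $\mathrm{Path}(g^*)$ contains $e$ or $f$, so $t\le\theta_{g^*}<10K$. This forces $t\le1/3$. Otherwise $\rho_f<1/3$, and Lemma 5 would give $K\le t/16$.

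*Case 2b: $z\ne e$.* The path of $z$ has a second edge, so $\theta_z\ge t+K-2tK$. By (13) and Lemma 9(b),
$$D_0\gtrsim2.56K\ge2K(1+\beta^*).$$

*Case 2c: $z=e$.* The pair $g^*$ lies in $\mathcal W_s$, so it differs from $f$, $e$ and $\{u,c\}$. Hence $X_{g^*}=UZ$, where $Z\in\{X_f,X_e,X_{uc}\}$ and $U$ is a nonempty product of other edge variables. The pair defining $Z$ is not in $\mathcal W_s$, so $|\mathbb E_QZ|\le|r_{g^*}|$.

We also have $q_{g^*}=x^*\theta_{g^*}\le0.44x^*$. Lemma 6(b) therefore gives $\Delta(U\mid X_e,X_f)\ge Kh(0.44x^*)$. Adding the divergence of $(X_e,X_f)$, which is bounded by (13) and Lemma 9(a), we get
$$D_0\gtrsim K\big(2.1+h(0.44x^*)\big).$$
On $[0,0.43]$, the function $x\mapsto h(0.44x)$ is convex and decreasing. At $x=0.15$ its value exceeds $0.5$ and its slope exceeds $-2$. Hence $0.1+h(0.44x)\ge2\beta(x)$ on this interval, and $D_0\gtrsim2K(1+\beta^*)$. ∎

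#### 6.2.4 Proof of Lemma 4

Suppose that $g\in H\setminus T$ is not flagged. The cycle $\{g\}\cup\mathrm{Path}(g)$ lies in $H$ and contains the whole chain of $g$. Thus $3m$ edges $e\in\mathrm{Path}(g)$ satisfy $q_e\ge q_g$.

From these edges remove those with $\Delta(X_e)>\delta$, of which there are fewer than $m$. If $\beta^*>0$, also remove the edges of $\mathrm{Path}(g^*)$, of which there are fewer than 100. A set $F$ of at least $m$ edges remains.

Let $f\in F$ have the largest correlation, and write $\rho=\rho_f=1-2\theta$. Put $U=\prod_{e\in F}X_e$, and let $Y$ consist of the edge variables outside $F$. Then $\mathbb E_PU\le\rho^m$.

- Suppose that $\theta\ge0.01$. Then $\rho^m\le\eta\rho$. Pinsker's inequality and $K\le\rho^2/4$ give $|r_g|\ge|r_f|\ge\rho-\sqrt{2\delta}\ge(1-\eta)\rho$. By (8),
$$\Delta(U\mid Y)\ge(1-2\eta)^2\rho^2/2\gtrsim2K.$$
- Suppose that $\theta<0.01$. Then $P(U=-1)\ge(1-\rho^{10})/2\ge9\theta$, while (9) gives $q_g\le q_f\le2\theta$. By (8),
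$$\Delta(U\mid Y)\ge\psi(2\theta,9\theta)>2\theta\ge2K.$$

If $\beta^*>0$, then $Y$ determines $X_{g^*}$. By (12), in all cases $D_0\ge\Delta(Y)+\Delta(U\mid Y)\gtrsim2K(1+\beta^*)$. This contradicts (11). ∎

### 6.3 Proof of Proposition 1

If CL errs, then $q_g\le q_f$ for some non-edge $g$ and some $f\in\mathrm{Path}(g)$. By Lemma 6(a) and the method of types, its exponent is at least $K$.

Conversely, let $(e,f)$ attain (2), and let $g$ be the pair whose path is $\{e,f\}$. The distribution $Q\propto P\,e^{\lambda_f(X_g-X_f)/2}$ has $r_g=r_f>0$ and $D(Q\|P)=K$. It lies in the closure of the open set $\{q_g<q_f\}$, on which CL errs. Sanov's theorem [16] gives the matching upper bound.

Finally, let $P$ be homogeneous, and obtain $P'$ by moving the edge $f$ to $g$. Then $K(P')=K$ and $D(Q\|P')=K$. Under samples from $Q$, any estimator misses one of the two trees with probability at least $1/2$. The change of measure in Lemma 10 below then bounds its exponent by $K$ on $P$ or on $P'$. ∎

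### 6.4 Proofs of the converse results

Write $P^S$ for the marginal of $P$ on $S$.

**Lemma 10.** *Let $P_1,\dots,P_N$, with $N\ge2$, be strictly positive models with distinct trees. For each $S$, let $M_S$ be a distribution of the nodes in $S$. If every run of $\mathcal A$ satisfies*
$$\sum_i\sum_{a=1}^ND(M_{S_i}\|P_a^{S_i})\le\Gamma n,$$
*then $\min_aK_{\mathcal A}(P_a)\le\Gamma/(N-1)$.*

*Proof.* Answer each query $S$ with a sample from $M_S$, and put $C_a=\sum_iD(M_{S_i}\|P_a^{S_i})$. On every run, some $a$ satisfies both $\hat T\ne T_a$ and $C_a\le\Gamma n/(N-1)$. So for some $a=a(n)$, this event has probability at least $1/N$.

The log-likelihood ratio against $P_a$, minus $C_a$, is a sum of at most $np$ bounded martingale differences. It is therefore at most $n^{2/3}$ with probability $1-o(1)$. Changing measure gives
$$\Pr\nolimits_{P_a}(\hat T\ne T_a)\ge\Big(\frac1N-o(1)\Big)\exp\Big(-\frac{\Gamma n}{N-1}-n^{2/3}\Big).$$
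Some index $a$ occurs for infinitely many $n$. ∎

#### 6.4.1 Proof of Theorem 2

Let $P_0$ consist of a path on $[p-1]$ with correlation $\rho$ and an independent uniform node $p$. Obtain $P_a$ by joining $p$ to $a\in[p-1]$ with correlation $\rho$. Take $M_S=P_0^S$.

Generate the path by keeping each edge independently with probability $\rho$ and giving the components independent uniform signs. Condition on the kept edges. If the component of $a$ misses $S$, the two laws of $X_S$ coincide. Otherwise their divergence is at most $D(\frac12\|\frac{1-\rho}2)=\log\cosh\lambda$. By joint convexity and a union bound,
$$\sum_aD(P_0^S\|P_a^S)\le\log\cosh\lambda\sum_{w\in S\setminus\{p\}}\sum_a\rho^{|a-w|}\le|S|\,\frac{1+\rho}{1-\rho}\log\cosh\lambda.$$
Lemma 10 with $N=p-1$ gives the first claim. As $\rho\to0$, we have $\log\cosh\lambda\sim\rho^2/2$ and $K(P_a)\sim\rho^2/4$, which gives the second. ∎

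#### 6.4.2 Proof of Proposition 2

Let $P_0$ be the homogeneous star with center 1. For $a\ge3$, obtain $P_a$ by moving leaf $a$ to node 2.

Let $M_{[p]}$ be $P_0$ conditioned on $X_1=X_2$. This is also $P_a$ conditioned on the same event, so $D(M_{[p]}\|P_a)=-\log(1-\theta)$. For all other sets take $M_S=P_0^S$. The divergence is then zero unless $a\in S$, and it is at most $D(P_0\|P_a)=2\lambda\rho\theta$. Apply Lemma 10 with $N=p-2$. ∎

#### 6.4.3 Proof of Theorem 3

Use the values $\{0,1\}$, and name the nodes $Y,Z,X_1,\dots,X_N$, where $N=p-2$. Fix $\alpha\in(0,1)$ and let $\tau>0$ be small. Let $Y$ be uniform, and let
$$\Pr(Z=1\mid Y)=(1-\tau)Y,\qquad\Pr(X_j=1\mid\text{parent})=\alpha\cdot\text{parent}.$$
Under $P_0$, every $X_j$ has parent $Z$. Under $P_a$, the parent of $X_a$ is changed to $Y$. Then
$$D(P_0\|P_a)=\frac\tau2\log\frac1{1-\alpha},$$
and the two models agree on every set that omits $X_a$.

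Let $J(P_a)$ be the minimum of $D(Q\|P_a)$ over the closed set of $Q$ for which $T_a$ is not the unique maximum spanning tree for the weights $I_Q$. The method of types gives $K_{\rm CL}\ge J$. We claim that $J(P_a)\ge(1-\alpha)\alpha\tau/2$ for all small $\tau$.

Suppose that $D(Q\|P_a)\le(1-\alpha)\alpha\tau/2$. Then $Q\ll P_a$ and $Q(Y\ne Z)=O(\tau)$. The event $E=\{Y=1,Z=0,X_a=1\}$ has $P_a(E)=\alpha\tau/2$. Data processing gives $\phi(Q(E)/P_a(E))\le1-\alpha$, so $Q(E)=\Theta(\tau)$.

As $\tau\to0$, all such $Q$ converge uniformly to the model with $Y=Z$. In that model,
$$I(Y;Z)>I(X_j;Y)=I(X_j;Z)>I(X_j;X_k)\qquad(j\ne k).$$
So for small $\tau$, every maximum spanning tree contains $\{Y,Z\}$ and joins each $X_j$ to $Y$ or to $Z$.

- For $j\ne a$, we have $X_j\le Z\le Y$ almost surely, so $X_j$ and $Y$ are independent given $Z$. Hence $I_Q(X_j;Z)-I_Q(X_j;Y)=I_Q(X_j;Z\mid Y)$. This is positive because $Q(Y=1,Z=0)>0$ and $Q(X_j=1)>0$.
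- The tables of $(X_a,Y)$ and $(X_a,Z)$ differ by $O(\tau)$. Three of their cells are bounded away from zero. The fourth has mass $0$ and $Q(E)$ respectively. Hence
$$I_Q(X_a;Y)-I_Q(X_a;Z)=Q(E)\log\frac1{Q(E)}+O(\tau)>0.$$

Thus $T_a$ is the unique maximizer, which proves the claim.

Now replace each zero transition probability by $\zeta>0$. The models become Ising trees with finite couplings and fields, and $P_0$ and $P_a$ still agree off $X_a$. As $\zeta\to0$, the divergence $D(P_0\|P_a)$ tends to its value above, because the additional term is $O(\zeta\log(1/\zeta))$. The function $J$ is lower semicontinuous, by compactness and joint lower semicontinuity of divergence.

Lemma 10, with $M_S=P_0^S$ and $\Gamma=pD(P_0\|P_a)$, now gives
$$\inf_P\frac{K_{\mathcal A}(P)}{K_{\rm CL}(P)}\le\frac p{p-3}\cdot\frac{-\log(1-\alpha)}{\alpha(1-\alpha)}.$$
Let $\alpha\to0$. ∎
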